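\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Monotonic Payoff Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Angeris, Evans, and Chitra showed that a nonnegative, nondecreasing payoff $f$ with finite replication cost is the num\'eraire reserve, after arbitrage, of a fee-free constant function market maker (CFMM). We give a short proof of this theorem by writing the trading function directly in terms of the payoff:
\[
\psi(R_1,R_2)=R_2-\int_0^\infty \frac{(f(q)-R_1)_+}{q^2}\,dq.
\]
Replication then follows from the inequality $x_+\ge x$, with no derivatives, inverse functions, or duality theorems. The payoff may have jumps, and the reserves after arbitrage are unique at each positive price where it is continuous. We also show that the replication cost is finite exactly when $\int_1^\infty f(q)q^{-2}\,dq$ is.
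\end{abstract}

\section*{Introduction}
A constant function market maker (CFMM) holds reserves of two assets, here a num\'eraire and a risky asset, and uses a \emph{trading function} of these reserves to decide which trades are allowed. The contract never observes the market price. Its reserves follow that price anyway, because arbitrageurs profit from leaving it with the cheapest reserves it will accept. Angeris, Evans, and Chitra~\cite{AEC21b} showed that the num\'eraire reserve can be made to follow any nonnegative, nondecreasing function $f$ of the price, as long as the amount of risky asset needed to back it is finite. A claim on that reserve therefore pays $f$, with no oracle and no outside collateral.

\paragraph{Previous work.}
The proof in~\cite{AEC21b} has several stages. It finds the risky holdings $g$ by integrating $df(q)/q$, and integrates by parts to show that the portfolio value $V$ is concave. It then obtains a trading function from the duality theorem of~\cite{AEC21a}, and evaluates this function using a generalized inverse of $g$. A separate argument, written for differentiable $f$, finds the arbitrageur's best trade. The paper also suggests building $f$ as a limit of sums of cash-or-nothing calls.

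Later work offers other routes through some of these stages. The duality theorem is reproved by conic duality in~\cite{ACD23}. Milionis, Moallemi, and Roughgarden~\cite{MMR23a, MMR23b} start from $g$, recover the num\'eraire holdings by a Stieltjes integral, and identify the arbitrageur's incentives with those in Myerson's theory of auctions~\cite{Mye81}. Risk, Tung, and Wang~\cite[\S2.4]{RTW26} obtain a trading function by inverting $V'$ and integrating against $V''$. These constructions all describe the pool in terms of the price first, and must then eliminate the price, by optimization or inversion, to reach an explicit trading function.

\paragraph{Comparisons and this work.}
We begin instead with a formula for the trading function, so there is no price to eliminate. Its concavity can be read off from the integrand, and a single chain of inequalities compares the desired portfolio with every feasible one. The equality case shows what arbitrage can leave in the pool. Smooth and discontinuous payoffs are handled by the same few lines.

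The inequality is borrowed: it is the one behind Rockafellar and Uryasev's formula for conditional value-at-risk~\cite{RU00}. The weight $1/q^2$ and the integrability condition that comes with it also appear in work on payoffs of the running maximum of a price~\cite{CEO12, DRG11}. Our contribution is the observation that this integral is a trading function for the CFMM of~\cite{AEC21b}, which we have not seen elsewhere, and the proof that results.

\paragraph{Summary.}
The theorem and its entire proof are in~\S\ref{sec:main}. The rest of~\S\ref{sec:replicating} derives the accompanying results of~\cite{AEC21b} on replication costs and, under a stated condition on the price process, on arbitrageur earnings. We work out examples in~\S\ref{sec:examples} and interpret the formula in~\S\ref{sec:discussion}. Appendix~\ref{app:same} checks that our CFMM is the original one and recovers the original formulas for it.

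\section{Replicating payoffs}\label{sec:replicating}
A \emph{monotonic payoff} is a nondecreasing function $f:\reals_+\to\reals_+$, where $f(p)$ is the amount of num\'eraire wanted when the risky asset has price $p$. We write $f(p^-)$ and $f(p^+)$ for its one-sided limits, and $x_+=\max\{x,0\}$. Our one further assumption is
\begin{equation}\label{eq:finite}
\int_1^\infty \frac{f(q)}{q^2}\,dq<\infty,
\end{equation}
and we show in~\S\ref{sec:costs} that replication is impossible without it.

\paragraph{Price intervals.}
As in~\cite{AEC21b}, a payoff may be given only for prices between $\alpha$ and $\beta$, where $0\le\alpha\le\beta\le\infty$. We extend it by $0$ below $\alpha$ and by $f(\beta)$ above $\beta$. The extension is a monotonic payoff, and it satisfies~\eqref{eq:finite} automatically if $\beta<\infty$, so this case needs no separate proof. When comparing with~\cite{AEC21b}, we write $I$ for the set of positive, finite prices in $[\alpha,\beta]$, which we take to be nonempty.

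\paragraph{Arbitrage.}
A fee-free CFMM with trading function $\psi$ accepts the reserves $(R_1,R_2)\in\reals_+^2$, of num\'eraire and risky asset respectively, when $\psi(R_1,R_2)\ge0$. (We allow $\psi$ to take the value $-\infty$.) Whatever value an arbitrageur gains is lost by the pool, so at market price $p$ the arbitrageur solves
\begin{equation}\label{eq:arb}
\begin{aligned}
&\text{minimize} && R_1+pR_2\\
&\text{subject to} && \psi(R_1,R_2)\ge 0,
\end{aligned}
\end{equation}
with variables $R_1,R_2\ge0$.

\subsection{Trading function and desired portfolios}\label{sec:main}

\paragraph{Theorem.}
\emph{Let $f$ be a monotonic payoff satisfying~\eqref{eq:finite}, and define}
\begin{equation}\label{eq:def}
\psi(R_1,R_2)=R_2-\int_0^\infty\frac{(f(q)-R_1)_+}{q^2}\,dq,
\qquad
g(p)=\int_p^\infty\frac{f(q)-f(p)}{q^2}\,dq.
\end{equation}
\emph{Then $\psi$ is concave and nondecreasing. For every $p>0$, the portfolio $(f(p),g(p))$ lies on the level set $\psi=0$ and solves~\eqref{eq:arb}. Every solution has $f(p^-)\le R_1\le f(p^+)$, so the solution is unique if $f$ is continuous at $p$.}

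\paragraph{Proof.}
The function $(f(q)-R_1)_+$ is convex and nonincreasing in $R_1$, so $\psi$ is concave and nondecreasing. Since $f(q)-f(p)$ is nonpositive for $q\le p$ and nonnegative for $q\ge p$, and $g(p)$ is finite by~\eqref{eq:finite}, we have $g(p)\ge 0$ and $\psi(f(p),g(p))=0$. Any feasible reserves satisfy
\begin{equation}\label{eq:key}
R_2\;\ge\;\int_0^\infty\frac{(f(q)-R_1)_+}{q^2}\,dq\;\ge\;\int_p^\infty\frac{f(q)-R_1}{q^2}\,dq\;=\;g(p)+\frac{f(p)-R_1}{p},
\end{equation}
which rearranges to $R_1+pR_2\ge f(p)+pg(p)$. Equality requires $f\le R_1$ almost everywhere on $(0,p)$ and $f\ge R_1$ almost everywhere on $(p,\infty)$; that is, $f(p^-)\le R_1\le f(p^+)$. \qed

\paragraph{Zero price.}
The amount $g(0)$ can be infinite, as it is for the constant product market maker. When it is finite, $(f(0),g(0))$ again lies on $\psi=0$. It also solves~\eqref{eq:arb} at $p=0$, because the integral defining $\psi$ diverges for every $R_1<f(0)$.

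\paragraph{Portfolio value.}
For $p>0$, the optimal value of~\eqref{eq:arb} is
\begin{equation}\label{eq:value}
V(p)=f(p)+pg(p)=p\int_p^\infty\frac{f(q)}{q^2}\,dq.
\end{equation}
As a minimum of affine functions of $p$ with nonnegative coefficients, $V$ is nonnegative, nondecreasing, and concave. The last expression shows that $V$ is locally Lipschitz on $(0,\infty)$, with $V'=g$ wherever $f$ is continuous. Hence $V(p)-V(a)=\int_a^p g(q)\,dq$ for $0<a\le p$.

\subsection{Replication costs}\label{sec:costs}
In~\cite{AEC21b}, the \emph{replication cost} at $p\in I$ is $\int_p^\beta df(q)/q$, which is a Riemann--Stieltjes integral when $f$ is not differentiable. This is our $g(p)$. Indeed, for finite $b\in[p,\beta]$, integration by parts gives
\[
\int_p^b\frac{df(q)}{q}
=\frac{f(b)-f(p)}{b}+\int_p^b\frac{f(q)-f(p)}{q^2}\,dq
=\int_p^\infty\frac{f(\min\{q,b\})-f(p)}{q^2}\,dq.
\]
Now set $b=\beta$ or, if $\beta=\infty$, let $b\to\infty$ and use monotone convergence. The computation does not use~\eqref{eq:finite}, so it also shows that~\eqref{eq:finite} holds if, and only if, the replication cost is finite.

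\paragraph{Necessary condition.}
No other pool can replicate $f$ with less of the risky asset. Suppose that, for each $p\in I$, a point $(f(p),G(p))$ minimizes $R_1+pR_2$ over some fixed subset of $\reals_+^2$. For $r<s$ in $I$, optimality at price $s$ gives the usual incentive inequality (see~\cite{Mye81, MMR23b})
\[
G(r)-G(s)\ge\frac{f(s)-f(r)}{s}.
\]
Sum this over a partition of $[p,b]\subseteq I$, let the mesh go to zero, and use $G(b)\ge0$. We get $G(p)\ge\int_p^b df(q)/q$ for each such $b$, and so $G(p)\ge g(p)$. In particular, \eqref{eq:finite} must hold.

\paragraph{Growth rates.}
Condition~\eqref{eq:finite} contains both growth criteria of~\cite{AEC21b}. It holds if $f(p)=O(p^{1-\eps})$ for some $\eps>0$. It forces $f(p)=o(p)$, because $f(p)/p\le\int_p^\infty f(q)q^{-2}\,dq\to0$ as $p\to\infty$. The payoff $f(p)=p/\log(e+p)$ shows that sublinear growth alone is not enough.

\subsection{Arbitrageur earnings}\label{sec:earnings}
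Let the price move through $p_0,\dots,p_n>0$, with the reserves moved to $(f(p_i),g(p_i))$ at step $i$. The arbitrageur's profit at that step is
\[
f(p_{i-1})+p_ig(p_{i-1})-V(p_i)=V(p_{i-1})-V(p_i)+g(p_{i-1})(p_i-p_{i-1}),
\]
and it is nonnegative by the theorem. Summing, the total earnings are
\begin{equation}\label{eq:discrete}
V(p_0)-V(p_n)+\sum_{i=1}^n g(p_{i-1})(p_i-p_{i-1})\ge0.
\end{equation}

\paragraph{Continuous time.}
Let $P$ be a semimartingale on $[0,T]$ whose values and left limits lie in $I$. Let $D$ be the set of discontinuities of $f$ as a function on $I$, and assume that
\begin{equation}\label{eq:nojump}
\int_0^t \mathbf{1}\{P_{s-}\in D\}\,dP_s=0\quad\text{for all } t\le T.
\end{equation}
This is automatic when $f$ is continuous on $I$. Since $D$ is countable, it also holds for every $f$ when $P$ is a nondegenerate geometric Brownian motion. We claim that, with $p_i=P_{t_i}$ along deterministic partitions of $[0,T]$ whose mesh tends to zero, the earnings~\eqref{eq:discrete} converge in probability to
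\begin{equation}\label{eq:earnings}
W=V(P_0)-V(P_T)+\int_0^T g(P_{t-})\,dP_t,
\end{equation}
so that $W\ge0$. This is the earnings formula of~\cite{AEC21b}.

We use dominated convergence for stochastic integrals~\cite[Thm.~I.4.31]{JS03}: if predictable processes converge pointwise, and are dominated by one locally bounded predictable process, then their integrals against a semimartingale converge in probability to the integral of the limit. The sum in~\eqref{eq:discrete} is the integral of the process equal to $g(P_{t_{i-1}})$ on $(t_{i-1},t_i]$. By~\eqref{eq:nojump}, multiplying the integrand by $\mathbf{1}\{P_{t-}\notin D\}$ changes neither this integral nor the one in~\eqref{eq:earnings}. The integrands then converge pointwise, since $g(p)=(V(p)-f(p))/p$ is continuous wherever $f$ is. Finally, $g(p)=-\psi(f(p),0)$ is nonincreasing, so they are dominated by the locally bounded predictable process $g(\inf_{s<t}P_s)$. This proves the claim.

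\paragraph{Discussion.}
When $f$ has jumps, some condition such as~\eqref{eq:nojump} is needed. Take $f(p)=\mathbf{1}\{p>1\}$ and $P_t=1+|B_t|$, where $B$ is a standard Brownian motion. The earnings~\eqref{eq:discrete} almost surely equal $|B_{t_1}|$, which tends to zero, while~\eqref{eq:earnings} is the local time of $B$ at zero.

\section{Examples}\label{sec:examples}
Each trading function below comes from evaluating the first integral in~\eqref{eq:def}. The payoffs are taken from~\cite{AEC21b}.

\subsection{Cash-or-nothing call}
Let $f(p)=\mathbf{1}\{p>p_0\}$ with $p_0>0$. The integrand is $(1-R_1)_+/q^2$ for $q>p_0$ and zero otherwise, so
\[
\psi(R_1,R_2)=R_2-\frac{(1-R_1)_+}{p_0}.
\]
Nonnegative reserves are therefore feasible exactly when $R_1+p_0R_2\ge1$, which describes a linear market maker.

\subsection{Capped call}
Let $f(p)=(\min\{p,p_1\}-p_0)_+$ with $0<p_0\le p_1<\infty$, and put $s=p_0+R_1$. The integral vanishes if $s\ge p_1$, and otherwise equals
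\[
\int_s^{p_1}\frac{q-s}{q^2}\,dq+\frac{p_1-s}{p_1}=\log\frac{p_1}{s}.
\]
This gives
\[
\psi(R_1,R_2)=R_2-\left(\log\frac{p_1}{p_0+R_1}\right)_+.
\]

\subsection{Logarithmic payoff}
Let $f(p)=(\log(p/p_0))_+$ with $p_0>0$, and put $s=p_0e^{R_1}$. Since $\int_s^\infty\log(q/s)q^{-2}\,dq=1/s$, we have
\[
\psi(R_1,R_2)=R_2-\frac{e^{-R_1}}{p_0}.
\]

\subsection{Constant proportion portfolios}
Suppose a nonempty pool should keep a fraction $0<w<1$ of its value in the risky asset, so that $f=(1-w)V$ at all positive prices. Then $f$ is continuous there, and $pV'=pg=wV$. Hence $f(p)=Cp^w$ for some $C>0$. For $R_1>0$, integrating from $(R_1/C)^{1/w}$ gives
\[
\psi(R_1,R_2)=R_2-\frac{Cw}{1-w}\left(\frac{R_1}{C}\right)^{-(1-w)/w},
\]
while $\psi(0,R_2)=-\infty$. The feasible reserves are those with $R_1^{1-w}R_2^w\ge C(w/(1-w))^w$. This is a constant mean market maker, and $w=1/2$ gives the constant product rule.

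\section{Further discussion}\label{sec:discussion}
We give two ways of reading the trading function. Neither is used in the proofs.

\paragraph{Solvency interpretation.}
A pool holding $R_1$ of the num\'eraire still has to acquire each level $y>R_1$ of the payoff. Level $y$ falls due at the price $s=\inf\{q\mid f(q)>y\}$, where it costs $1/s=\int_s^\infty q^{-2}\,dq$ units of the risky asset. Integrating over $y>R_1$ gives the integral in $\psi$. So $\psi$ is the risky asset left over once all remaining obligations are funded, and the pool accepts exactly the trades that keep it solvent. This is the decomposition into cash-or-nothing calls suggested in~\cite[\S2.1]{AEC21b}, applied to the unfunded part $(f-R_1)_+$ of the payoff.

\paragraph{Value-at-risk interpretation.}
Substituting $q=p/u$ in~\eqref{eq:value} gives
\begin{equation}\label{eq:average}
V(p)=\int_0^1 f(p/u)\,du.
\end{equation}
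Let $X=f(1/U)$, with $U$ uniform on $(0,1)$. For $p>1$, the value $V(p)$ is the average of the top $1/p$ fraction of the outcomes of $X$, known as its conditional value-at-risk. (This connection appears in~\cite[\S4]{CEO12}.) The formula of Rockafellar and Uryasev expresses this average as the minimum over $r$ of $r+p\,\mathbf{E}(X-r)_+$, attained at the corresponding quantile. The arbitrageur performs the analogous minimization, and the quantile is the payoff $f(p)$.

\section{Conclusion}
For a nonnegative, nondecreasing payoff with finite replication cost, the replicating CFMM has a trading function given by one integral of the payoff, and the replication theorem reduces to the inequalities in~\eqref{eq:key}. Like the original result, our argument concerns two assets and no fees. It would be interesting to know whether a similar formula exists for pools with several risky assets.

\appendix

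\section{Recovering the original trading function}\label{app:same}
The proof in~\S\ref{sec:main} does not depend on this appendix. The trading function of~\cite{AEC21b} is
\[
\varphi(R_1,R_2)=\inf_{p\in I}\,\bigl(R_1+pR_2-V(p)\bigr).
\]
(If $\alpha=0$, including the price $0$ with $V(0)=f(0)$ leaves the infimum unchanged, since $V\ge f(0)$.)

\paragraph{Equivalence.}
The functions $\varphi$ and $\psi$ accept the same reserves in $\reals_+^2$. If $\psi(R_1,R_2)\ge0$, then $\varphi(R_1,R_2)\ge0$ by~\eqref{eq:key}. Conversely, by~\eqref{eq:value}, the condition $\varphi(R_1,R_2)\ge0$ says that
\[
R_2\ge\int_p^\infty\frac{f(q)-R_1}{q^2}\,dq\quad\text{for all } p\in I.
\]
If $f$ never exceeds $R_1$, then $\psi(R_1,R_2)=R_2\ge0$. Otherwise, $s=\inf\{q>0\mid f(q)>R_1\}$ is finite, and it lies in $[\alpha,\beta]$ because of the way $f$ was extended. Taking $p=s$, or letting $p\downarrow0$ if $s=0$, gives $\psi(R_1,R_2)\ge0$.

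\paragraph{Inverse formulas.}
Fix $R_2\ge 0$ and let $L(p)=pR_2-V(p)$. Let $p^\star=\sup\{p\in I\mid g(p)\ge R_2\}$, with $p^\star=\alpha$ if the set is empty; this is the price written $g^{-1}(R_2)$ in~\cite{AEC21b}. For $p,q\in I$, the theorem gives $V(p)\le f(q)+pg(q)$, or equivalently
\[
L(p)-L(q)\ge(p-q)(R_2-g(q)).
\]
Since $g$ is nonincreasing, the right side is nonnegative when $p<q<p^\star$ and when $p^\star<q<p$. The continuous function $L$ is thus nonincreasing up to $p^\star$ and nondecreasing after it, so
\[
\varphi(R_1,R_2)=R_1+p^\star R_2-V(p^\star).
\]
If $g(p^\star)=R_2$, this becomes $R_1-f(p^\star)$. When $p^\star$ is $0$ or $\infty$, both expressions are read as limits, and the second remains valid because $V$ and $f$ have the same limits there, by~\eqref{eq:average}. These are formulas~(6) and~(7) of~\cite{AEC21b}.

\end{document}
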